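# The Minimax Regret of Hierarchical Surrogate Models for Parameter Learning in Closed-Loop Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller parameters can be tuned by learning the closed-loop behavior and evaluating a known cost on the learned trajectories. For closed-loop maps in the reproducing kernel Hilbert space of the squared exponential kernel, Hirt, Theiner, Pfefferkorn and Findeisen bound the regret of this hierarchical approach by $O(\sqrt T(\log T)^{n_x+n_p+1})$. Here $T$ is the number of experiments, $n_x$ the state dimension and $n_p$ the number of parameters. We determine the optimal rate. For episodes of length $K$ and confidence $1-\delta$, the minimax regret is, up to constant factors,
$$\sqrt{T\log(1/\delta)}\,\Big(\frac{\log T}{\log^{(K+1)}T}\Big)^{n_p/2},$$
where $\log^{(j)}$ is the $j$-fold iterated logarithm. The state dimension does not affect the rate, and each step of the episode adds one iteration to the logarithm in the denominator. We also remove the state dimension from the rate under Gaussian process noise.

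## I. Introduction

Closed-loop experiments are expensive, so it matters how much performance must be lost while a controller is tuned. Hirt et al. [1] model the map from the current state and the controller parameters to the next state and the input by Gaussian processes. They roll this model out, apply the known stage cost, and select parameters by a lower confidence bound. Their main theorem gives regret $O(\sqrt T(\log T)^{d+1})$, where $d=n_x+n_p$ is the input dimension of the kernel.

This bound has the form $\gamma_T\sqrt T$, with $\gamma_T$ the maximum information gain. Bounds of the same form are known for nested grey-box functions [2] and for control under Gaussian process noise [3]. Related work treats noise-free cascades [4], posterior sampling [5], and reinforcement learning with Sobolev kernels [6].

For a single kernel function without dynamics, the best bounds we know are $O(\sqrt{T\gamma_T})$ and $\Omega(\sqrt{T\gamma_T/\log T})$ [7], [8]. The squared exponential kernel has $\gamma_T\asymp(\log T)^{d+1}/(\log\log T)^d$ [9], [10]. These results do not determine the closed-loop rate, because a composition of kernel functions need not lie in the kernel space.

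The rate proved here is $o(\sqrt{T\gamma_T})$, even if $\gamma_T$ is computed on the parameter space alone. For the dimensions of the cart-pole example in [1], $n_x=4$ and $n_p=5$, the exponent of $\log T$ falls from $10$ to the optimal value $5/2$. A bound $\sqrt{T\gamma_T}$ for the closed-loop map would give $5$.

Our contributions are:

1. A surrogate and a selection rule that attain the rate in the abstract. The rule differs from that of [1], and needs no Lipschitz assumption on a posterior mean.
2. A matching lower bound for every episode length and all state, input and parameter dimensions.
3. An upper bound under Gaussian process noise whose rate is also independent of the state dimension.

Several ingredients come from earlier work. The algorithm builds on phased elimination with experimental design [7], [11], phase-dependent confidence levels [12], and median elimination [13]. Polynomial approximation through entire extensions is used for a single kernel in [10]. Counting separated points by Lelong's inequality is a known device in complex dynamics [14], [15]; see [16] for covering bounds on real varieties. The last step of the lower bound follows Ma and Scarlett [8] in forming hard functions from an optimal design. The main new ingredients are the cell-wise elimination rule and the construction of hard closed loops in Lemmas 5 and 6.

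Section II states the problem and the tools we use. Section III presents the surrogate and proves both bounds. Section IV treats process noise.

## II. Fundamentals

We first fix the setting, and then collect properties of the kernel space and four standard results.

### A. Problem Formulation

Write $p=n_p$ and $M=n_x+n_u$, where $n_x,n_u,p\ge1$. Let $\Theta\subset\mathbb R^p$ be compact with nonempty interior. After a translation, $0$ is an interior point. From a fixed initial state $x_0$, the closed loop and its cost are
$$z_{k+1}=(x_{k+1},u_k)=f_{\rm c}(x_k,\theta),\qquad J(\theta)=\sum_{k=1}^K\ell(z_k(\theta)).$$

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $e^{-\|\xi-\xi'\|^2/2}$ on $\mathbb R^{n_x+p}$. Other hyperparameters reduce to this case by rescaling.

**Assumption 1 (Closed-Loop Map).** Each component of the unknown map $f_{\rm c}$ has $\mathcal H$-norm at most $B$.

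**Assumption 2 (Stage Cost).** The function $\ell$ is known and $L_\ell$-Lipschitz.

**Assumption 3 (Measurements).** Experiment $t$ returns $y_t=F(\theta_t)+\varepsilon_t$, where $F=(z_1,\dots,z_K)$. Given $\theta_t$ and the earlier experiments, each coordinate of $\varepsilon_t$ is centered and $R$-sub-Gaussian.

As in Theorem 1 of [1], the cost is defined by the iterates of $f_{\rm c}$, the task is fixed, and the data are noisy. Stating Assumptions 1 and 2 on the whole space loses nothing, since RKHS functions and Lipschitz functions extend from subsets with the same constants.

The regret is $R_T=\sum_{t\le T}(J(\theta_t)-\min_\Theta J)$. The *minimax regret* $\mathcal R(T,\delta)$ is the infimum of all $r$ such that, for every admissible $\ell$, some algorithm satisfies $\Pr(R_T>r)\le\delta$ for all admissible $f_{\rm c}$ and noise.

The problem data $n_x,n_u,p,K,\Theta,x_0$ and $B,R,L_\ell>0$ are known and fixed. Constants $c,C$ and the phrase "for large $T$" may depend on them. Constants $C_p$ depend only on $p$. Degree always means total degree.

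### B. The Kernel Space

Let $G(\xi)=\exp(-\frac12\sum_i\xi_i^2)$. By [17], $\mathcal H$ consists of the functions
$$h=G\sum_\beta h_\beta\xi^\beta,\qquad \|h\|_{\mathcal H}^2=\sum_\beta\beta!\,h_\beta^2<\infty. \tag{1}$$
By Cauchy–Schwarz, every $h\in\mathcal H$ is entire, and for complex $\xi$,
$$|h(\xi)|\le\|h\|_{\mathcal H}\,|G(\xi)|\,e^{\|\xi\|^2/2}=\|h\|_{\mathcal H}\,e^{\|\operatorname{Im}\xi\|^2}. \tag{2}$$

### C. Auxiliary Results

**(F1) Sub-Gaussian variables** [18, Chs. 2 and 8]. Let $\|X\|_{\psi_2}=\inf\{s:\mathbb Ee^{X^2/s^2}\le2\}$. If $\|X\|_{\psi_2}\le s$, then $\Pr(|X|>s\sqrt\tau)\le2e^{-\tau}$. By Jensen's inequality, the root mean square of finitely many variables of norm at most $s$ has norm at most $s$, whatever their dependence.

If $\zeta$ is $R$-sub-Gaussian in every unit direction and $S$ is a finite subset of the unit ball with covering numbers $\mathcal N(S,\eta)$, Dudley's inequality gives
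$$\Big\|\max_{v\in S}|\langle\zeta,v\rangle|\Big\|_{\psi_2}\le C_0R\Big(1+\int_0^2\sqrt{\log\mathcal N(S,\eta)}\,d\eta\Big)$$
with an absolute constant $C_0$.

**(F2) Volumes of varieties** [19]. Let $\mathcal V\subset\mathbb C^N$ be an algebraic variety of pure dimension $p$, and let $v_p=\pi^p/p!$. The $2p$-dimensional volume of $\mathcal V$ inside a ball of radius $r$ is at most $\deg(\mathcal V)v_pr^{2p}$. It is at least $v_pr^{2p}$ if the center lies on $\mathcal V$ (Lelong's inequality).

**(F3) Two-constants theorem** [20, Sec. 4.3]. There is an absolute constant $\kappa\in(0,1)$ such that every entire function $g$ of one variable satisfies
$$|g(0)|\le\Big(\max_{[3/4,1]}|g|\Big)^{\kappa}\Big(\max_{|\lambda|\le2}|g|\Big)^{1-\kappa}.$$

**(F4) Optimal design** [21]. For every $N$-dimensional space of continuous functions on $\Theta$, there are a finitely supported probability measure $\mu$ and an $L^2(\mu)$-orthonormal basis $(\varphi_i)$ such that $\sum_i\varphi_i^2\le N$ on $\Theta$, with equality on the support of $\mu$.

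## III. Hierarchical Surrogate Model

We learn the trajectory as a function of $\theta$ and apply the known cost to it. This section constructs the surrogate, bounds the resulting regret, and proves that the bound is optimal.

### A. Trajectory Surrogate

For $h\in\mathcal H$ and $1\le k\le K$, put $h^{[k]}(\theta)=h(x_{k-1}(\theta),\theta)$. Each coordinate of $z_k$ has this form with $\|h\|_{\mathcal H}\le B$. Define
$$m_k=\Big\lceil\frac{6\log T}{\log^{(k+1)}T}\Big\rceil,\qquad \Lambda=\sum_{i=0}^{K-1}(6\sqrt{n_x}B)^i.$$

**Lemma 1 (Multi-step Approximation).** *Under Assumption 1, $h^{[k]}$ is approximated uniformly on $\Theta$, within $\|h\|_{\mathcal H}/T$,*

*(i) for large $T$, by its Taylor polynomial at $0$ of degree $m_k$;*

*(ii) for every $T\ge2$, by a polynomial of degree $\bar m=\lceil C_\Theta\Lambda\log(\Lambda T)\rceil$, where $C_\Theta$ depends only on $\Theta$.*

*Proof.* (i) We claim that for $r\ge1$ and complex $\theta$ with $\|\theta\|\le r$,
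$$|h^{[k]}(\theta)|\le\|h\|_{\mathcal H}\exp^{(k)}(C_kr^2). \tag{3}$$
For $k=1$ this is (2), with $C_1=1$. If it holds for $k$, then for some integer $j=j(n_x,B)$,
$$\|(x_k,\theta)\|^2\le r^2+n_xB^2\big(\exp^{(k)}(C_kr^2)\big)^2\le\big(\exp^{(k)}(C_kr^2)\big)^j\le\exp^{(k)}(jC_kr^2).$$
Now (2) gives (3) for $k+1$.

Let $s=(\log^{(k)}T)^{1/3}$ and $\theta\in\Theta$. For large $T$, we have $s\ge2$, and (3) bounds $t\mapsto h^{[k]}(t\theta)$ by $T\|h\|_{\mathcal H}$ on $|t|\le s$. By Cauchy's estimate, its Taylor remainder at $t=1$ is at most $T\|h\|_{\mathcal H}s^{-m_k}\le\|h\|_{\mathcal H}/T$.

(ii) By (2) and the Schwarz lemma, $|h(a+ib)-h(a)|\le6\|h\|_{\mathcal H}\|b\|$ for real $a,b$ with $\|b\|\le1$. Hence $q_k=\|\operatorname{Im}x_k\|+\|\operatorname{Im}\theta\|$ satisfies $q_{k+1}\le6\sqrt{n_x}Bq_k+q_0$ as long as $q_k\le1$. Therefore $|h^{[k]}|\le e\|h\|_{\mathcal H}$ whenever $\|\operatorname{Im}\theta\|\le1/\Lambda$.

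Fix a cube containing $\Theta$. The region just found contains the cube's Bernstein polyellipse with parameter $e^a$, where $a=c_\Theta/\Lambda$. The tensor Chebyshev coefficients of $h^{[k]}$ are thus at most $2^pe\|h\|_{\mathcal H}e^{-a|\alpha|}$. Finally,
$$\sum_{|\alpha|>\bar m}e^{-a|\alpha|}\le e^{-a\bar m/2}(1-e^{-a/2})^{-p},$$
which proves the claim for a large enough $C_\Theta$. ∎

Besides Assumption 3, the upper bound uses only the following property, for an integer $m\ge1$.

**(P)** *Each coordinate of $F:\Theta\to[-B,B]^D$ is within $B/T$ of a polynomial of degree at most $m$. Moreover, $J=\Phi\circ F$ for a known $\Phi$ with $|\Phi(z)-\Phi(z')|\le L\|z-z'\|/\sqrt D$ on $\mathbb R^D$.*

By Lemma 1, (P) holds with $D=KM$ and $L=L_\ell K\sqrt M$. We may take $m=\bar m$ for all $T\ge2$, and $m=m_K$ for large $T$.

Let $\phi(\theta)=(\theta^\alpha)_{|\alpha|\le m}\in\mathbb R^N$, where $m^p/p!\le N=\binom{m+p}p\le2^pm^p$. A *design* $\mathcal D$ is a finite list of parameters for which $V=\sum_{\theta\in\mathcal D}\phi(\theta)\phi(\theta)^\top$ is invertible. After one experiment for each entry, the surrogate is
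$$\hat F(\theta)=\sum_t\phi(\theta)^\top V^{-1}\phi(\theta_t)\,y_t,\qquad \hat J=\Phi\circ\hat F. \tag{4}$$
A *probe of size $b$* at $\theta$ runs $b$ experiments at $\theta$ and returns $\Phi$ of their average.

### B. Regret Bounds

A union bound over all parameters would cost a factor $\sqrt{\log m}$, which would destroy the exact rate. We instead divide the candidates into cells. We control the error in the cell containing the optimum, and only the average error over the other cells.

**Lemma 2 (Packing Bound).** *Let $\tilde\phi$ be $\phi$ multiplied by any invertible matrix, and let $0<\eta\le1$. A set of points $\tilde\phi(\theta)$ in the unit ball, with pairwise distances at least $\eta$, has at most $m^p(3/\eta)^{2p}$ elements.*

*Proof.* The set $\mathcal V=\tilde\phi(\mathbb C^p)$ is an invertible linear image of the graph of a polynomial map. It is therefore an algebraic manifold of dimension $p$, and its degree is at most $m^p$ by Bézout's theorem. The open balls of radius $\eta/2$ about $n$ such points are disjoint and lie in a ball of radius $1+\eta/2$. By (F2), $n(\eta/2)^{2p}\le m^p(1+\eta/2)^{2p}$. ∎

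**Lemma 3 (Cell Partition).** *Let $A\subset\Theta$ be finite, with $\|\tilde\phi\|\le1$ on $A$. Then $A$ has a partition into at most $C_pm^p$ cells $\mathcal C$ such that*
$$\mathcal N(\tilde\phi(\mathcal C),2^{1-i})\le4\cdot2^{(2p+1)i}\qquad\text{for all }i\ge0.$$

*Proof.* For $i=0,\dots,I$, choose a maximal $2^{-i}$-separated subset of $\tilde\phi(A)$ as level $i$. Take $I$ so large that level $I$ is all of $\tilde\phi(A)$. Link each node of level $i+1$ to a nearest node of level $i$, and discard nodes without descendants in level $I$. Each leaf of this forest is within $2^{1-i}$ of its ancestor in level $i$.

List the leaves in depth-first order. Each node of level $i$ charges $w_i=2^{-(2p+1)i}$ to its first leaf. A leaf receives at most $2$, and by Lemma 2 the total charge is at most $2\cdot9^pm^p$. Cut the list into consecutive cells, closing a cell as soon as its charge reaches $1$. This gives at most $2\cdot9^pm^p+1$ cells, each of charge at most $3$.

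Among the level-$i$ ancestors of a cell, all but at most one have their first leaf in that cell. Hence there are at most $3/w_i+1$ of them. The case $i>I$ follows from the count for $i=I$. ∎

**Lemma 4 (Surrogate Error Bound).** *Assume (P) and Assumption 3. Let $b\ge1$, $Nb\le T$, $|\mathcal D|\le N^2+7Nb$, and*
$$b\,\phi(\theta)^\top V^{-1}\phi(\theta)\le1\qquad(\theta\in A). \tag{5}$$
*Partition $A$ by Lemma 3 with $\tilde\phi=\sqrt b\,V^{-1/2}\phi$, and run $\mathcal D$. There is $\sigma=C_pL(R+B)\ge2LB$ such that, conditionally on the past, every cell satisfies*
$$\|E_{\mathcal C}\|_{\psi_2}\le\sigma/\sqrt b,\qquad E_{\mathcal C}:=\max_{\mathcal C}|\hat J-J|.$$
*The error of a probe of any size $b'$ has conditional $\psi_2$-norm at most $\sigma/\sqrt{b'}$.*

*Proof.* The estimator (4) reproduces polynomials of degree at most $m$. Its weights have Euclidean norm at most $b^{-1/2}$, and hence $1$-norm at most $\sqrt{|\mathcal D|/b}\le3N$. Each coordinate therefore has bias at most $4NB/T\le4B/\sqrt b$.

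The noise in coordinate $i$ is $b^{-1/2}\langle\zeta_i,\tilde\phi(\theta)\rangle$, where $\zeta_i=V^{-1/2}\sum_t\phi(\theta_t)\varepsilon_t^{(i)}$. The design is fixed before it is run, so $\zeta_i$ is $R$-sub-Gaussian in every unit direction. By Lemma 3 and (F1), the maximal error of this coordinate on $\mathcal C$ has norm at most $C_p(R+B)/\sqrt b$.

Since $E_{\mathcal C}$ is at most $L$ times the root mean square of these maxima, (F1) gives the first claim. The same root-mean-square argument, applied to sample averages, gives the second. ∎

**The algorithm.** Suppose $N\le T$, and set
$$j_*=\lfloor\log_4(T/N)\rfloor,\quad b_j=4^j,\quad \tau_j=\log(32/\delta)+j_*-j,\quad \epsilon_j=\sigma\sqrt{\tau_j/b_j}.$$

Polynomials of degree at most $m$ that are bounded by $2B$ on $\Theta$ are equicontinuous. We can therefore fix a finite grid $A_0\subset\Theta$, independent of $F$, such that $\phi(A_0)$ spans $\mathbb R^N$ and
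$$J^\circ:=\min_{A_0}J\le\min_\Theta J+3LB/T.$$
Choose $N$ grid points whose feature vectors have maximal absolute determinant, and let $\mathcal D$ contain $N$ copies of each. By Cramer's rule, every vector in $\phi(A_0)$ is a combination of these features with coefficients in $[-1,1]$. Thus (5) holds on $A_0$ with $b=1$.

Put $\bar J_{-1}=\infty$. Phase $j=0,\dots,j_*$ has four steps.

1. **Fit.** Partition $A_j$ as in Lemma 4 with $b=b_j$. Run all of $\mathcal D$ afresh, and compute $\hat J$ from these data.
2. **Prune.** In each cell $\mathcal C$, keep the points with $\hat J(\theta)\le\min\{\min_{\mathcal C}\hat J+2\epsilon_j,\ \bar J_{j-1}+\epsilon_j\}$.
3. **Find a reference.** Let $S_1$ contain one point of each nonempty cell. For $r=1,2,\dots$, while $|S_r|>1$, probe every point of $S_r$ with size $r^5b_j$, and let $S_{r+1}$ consist of the $\lceil|S_r|/2\rceil$ points with the lowest outputs. Probe the survivor $\bar\theta_j$ with size $b_j$, and let $\bar J_j$ be the output plus $\epsilon_j$.
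4. **Extend the design** (if $j<j_*$). While some remaining $\theta$ has $b_{j+1}\phi(\theta)^\top V^{-1}\phi(\theta)>1$, probe it with size $b_j$. Consider the average of all probes made so far in this step in the cell of $\theta$. If it exceeds $\bar J_j+6\epsilon_j$, delete the whole cell. Otherwise *accept* $\theta$: append $b_{j+1}$ copies of it to $\mathcal D$ and update $V$. The points remaining at the end form $A_{j+1}$.

After phase $j_*$, the algorithm applies $\bar\theta_{j_*}$ repeatedly. It stops once $T$ experiments have been used. If all cells disappear, or if $N>T$, it acts arbitrarily.

**Theorem 1 (Regret Upper Bound).** *Assume (P) and Assumption 3. For all $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T\le C_pL(R+B)\Big(\sqrt{Tm^p\log(2/\delta)}+m^{2p}\log T\Big).$$

*Proof.* If $N>T$, the claim follows from $R_T\le2LBT$. Otherwise, let $\theta^\circ$ minimize $J$ on $A_0$, and call $\Delta=J-J^\circ$ the gap. Gaps are nonnegative on $A_0$, so we may count every phase in full, followed by $T$ applications of $\bar\theta_{j_*}$.

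*Size of the design.* Suppose (5) holds on $A_j$ with $b=b_j$. Let Step 4 make $a$ acceptances, changing $V$ to $V'$. Each acceptance at least doubles the determinant, while $\operatorname{tr}(V^{-1}V')\le N+4a$. The arithmetic–geometric mean inequality gives $2^a\le(1+4a/N)^N$, so $a\le5N$.

Each rejection deletes a cell. Hence Step 4 terminates and establishes (5) on $A_{j+1}$ with $b=b_{j+1}$. In phase $j$ we also have $|\mathcal D|\le N^2+5N\sum_{i=1}^j4^i\le N^2+7Nb_j$. Lemma 4 thus applies in every phase.

*The good event.* Consider phase $j$, conditionally on a past with $\theta^\circ\in A_j$. Let $n\le C_pm^p$ be the number of cells, and let $\mathcal C^\circ$ contain $\theta^\circ$. We require:

- (a) Both $E_{\mathcal C^\circ}$ and the root mean square of the $n$ errors $E_{\mathcal C}$ are at most $\epsilon_j$.
- (b) In each round $r$ of Step 3, both the absolute error at a truly best point of $S_r$ and the root mean square error on $S_r$ are at most $\epsilon_j/r^2$.
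- (c) The last probe of Step 3 has absolute error at most $\epsilon_j$.
- (d) Every initial segment of the probes in Step 4 has mean absolute error at most $2\epsilon_j$. The same holds for the subsequence of probes in $\mathcal C^\circ$.

By (F1) and Lemma 4, (a)–(c) fail with total probability at most
$$4e^{-\tau_j}+\sum_{r\ge1}4e^{-r\tau_j}+2e^{-\tau_j}\le14e^{-\tau_j}.$$
For either error sequence $(e_s)$ in (d), the product $\prod_{s\le i}\frac12\exp(b_je_s^2/\sigma^2)$ is a nonnegative supermartingale. By the maximal inequality, except with probability $e^{-\tau_j}$,
$$\sum_{s\le i}e_s^2\le\frac{\sigma^2}{b_j}(\tau_j+i\log2)\le2i\epsilon_j^2\qquad\text{for all }i\ge1.$$
The failure probabilities over all phases sum to at most $\sum_j16e^{-\tau_j}\le\delta$.

*The optimum survives.* On these events, we show by induction that $\theta^\circ$ is never removed and that
$$\Delta(\bar\theta_j)\le8\epsilon_j,\qquad J^\circ\le\bar J_j\le J^\circ+10\epsilon_j. \tag{6}$$
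By (a) and $\bar J_{j-1}\ge J^\circ$, Step 2 keeps $\theta^\circ$, and every point kept in $\mathcal C^\circ$ has gap at most $4\epsilon_j$.

In round $r$ of Step 3, at least half of the points are kept. By (b), one of them has absolute error at most $\sqrt2\epsilon_j/r^2$. If the best point is discarded, this kept point had no larger output. The smallest gap thus increases by at most $(1+\sqrt2)\epsilon_j/r^2$. These increments sum to less than $4\epsilon_j$, which together with (c) gives (6).

By (d), the running average in $\mathcal C^\circ$ never exceeds $J^\circ+6\epsilon_j\le\bar J_j+6\epsilon_j$. Step 4 therefore keeps that cell.

*Cost of a phase.* After Step 2, every remaining point of a cell $\mathcal C$ satisfies
$$\Delta(\theta)\le31\epsilon_j+E_{\mathcal C}.$$
For $j\ge1$, this follows from the pruning rule, (6), and $\epsilon_{j-1}\le3\epsilon_j$. For $j=0$, it follows from $2LB\le\epsilon_0$. By (a) and Cauchy–Schwarz, points taken from $s$ distinct cells have total gap at most $32\epsilon_j\sqrt{sn}$.

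Since $|S_r|\le4n2^{-r}$ whenever $|S_r|>1$, Step 3 costs at most
$$8b_j\epsilon_j+64nb_j\epsilon_j\sum_{r\ge1}r^52^{-r/2}\le C_pm^pb_j\epsilon_j.$$

In Step 4, the rejected points lie in distinct cells and have total gap at most $32n\epsilon_j$. Within a cell, the accepted probes form an initial segment whose average output is at most $J^\circ+16\epsilon_j$. By (d), the total gap of all accepted points is at most $16a\epsilon_j+2(a+n)\epsilon_j\le C_pm^p\epsilon_j$. Each of them is run $4b_j$ times in each later phase.

*Summation.* We add the grid error, the initial design, the phases and the final applications:
$$R_T\le3LB+2LBN^2(j_*+1)+C_pm^p\sum_{j=0}^{j_*}(j_*-j+1)\,\sigma2^j\sqrt{\tau_j}+8T\epsilon_{j_*}.$$
The sum over $j$ is at most an absolute constant times $\sigma2^{j_*}\sqrt{\tau_{j_*}}$. The claim follows from $\frac12\sqrt{T/N}\le2^{j_*}\le\sqrt{T/N}$. ∎

### C. A Matching Lower Bound

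We now construct a time-invariant closed loop for which the degree $m_K$ is necessary. We begin with a polynomial system whose scalar state stores high powers of all $p$ parameters at different amplitudes. We then deform this system into $\mathcal H$.

Take $n_x=1$ for now. For a polynomial $Q=\sum_\beta Q_\beta\xi^\beta$, put $|Q|_r=\sum_\beta|Q_\beta|r^{|\beta|}$. This norm is submultiplicative and increasing in $r$. Let $s=\max(1,|x_0|)$. If a polynomial $X(\theta)$ satisfies $|X|_1\le s$, then $|Q(X,\theta)|_1\le|Q|_s$. We write $g\simeq\theta^\alpha$ if $g-\theta^\alpha$ contains only terms of degree greater than $|\alpha|$. This relation is preserved under products.

Fix $P_0=\omega(x-x_0+1)$, with $\omega\in(0,1)\setminus\{x_0\}$ so small that
$$2^{p+1}|P_0|_2\le B/4,\qquad e^{s^2+p}|P_0|_s\le1/2. \tag{7}$$
The orbit $c_0=x_0$, $c_{i+1}=P_0(c_i)$ consists of distinct points, because $c_{i+1}-c_i=\omega^i(\omega-x_0)$. Define the scales
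$$\nu_K=\lceil\sqrt{\log T}\rceil,\qquad \nu_k=\lceil(\log\nu_{k+1})^2\rceil\ \ (k<K),\qquad r_k=\nu_k^{2p+2},\qquad \rho=r_1.$$
All of them tend to infinity with $T$. For $k<K$, every fixed power of $\nu_k$ is $o(\nu_{k+1})$. For large $T$,
$$r_k\le r_{k+1}\le2^{\nu_k},\qquad \log\rho\asymp\log^{(K+1)}T. \tag{8}$$

**Lemma 5 (Polynomial Closed Loop).** *For large $T$, there are real polynomials $P_1,\dots,P_{K-1}$ in $(x,\theta)$ with*
$$P_i(x,0)=0,\qquad\deg P_i\le r_i,\qquad|P_i|_{r_i}\le1/\rho$$
*and the following property. Let $P=P_0+\dots+P_{K-1}$, $X_0=x_0$, and $X_{i+1}=P(X_i,\theta)$. For every multi-index $\alpha$, there is a real polynomial $Q_\alpha$ with*
$$Q_\alpha(X_{K-1},\theta)\simeq\theta^\alpha,\qquad\deg Q_\alpha\le|\alpha|,\qquad|Q_\alpha|_{r_K}\le2^{\nu_K}\rho^{(2K-1)|\alpha|}.$$

*Proof.* We keep the scales fixed and prove the statement with $k$ in place of $K$, by induction. For $k=1$, take $Q_\alpha=\theta^\alpha$.

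Assume it for some $k<K$. Write $\nu=\nu_k$ and $\tilde P=P_0+\dots+P_{k-1}$. Then $X_i(0)=c_i$ for $i\le k-1$. Since $|\tilde P|_s\le\frac12+K/\rho\le1$, also $|X_i|_1\le s$. Put
$$W(x,\theta)=\prod_{i=0}^{k-2}\frac{x-X_i(\theta)}{c_{k-1}-c_i}.$$
The degrees of $\tilde P$, $W$ and $X_0,\dots,X_{k-1}$ are bounded by a fixed power of $\nu_{k-1}$, or by $1$ if $k=1$. They are therefore at most $\sqrt\nu$. Consequently, $|W|_{r_k}\le Cr_k^{\sqrt\nu}\le2^\nu$.

*Encoding.* Let $D_l=\nu^{2l+1}$ for $0\le l\le p$. For $1\le l\le p$, with $\mathbf e_l$ the $l$-th unit vector, define
$$a_l=\rho^{-2kD_l},\qquad U_l=a_l\,\theta_l\,W\,Q_{(D_l-1)\mathbf e_l},\qquad P_k=\sum_{l=1}^pU_l.$$
Then $U_l(x,0)=0$, $\deg U_l\le2D_l\le r_k$, and $|U_l|_{r_k}\le8^\nu\rho^{-D_l}\le1/(p\rho)$. So $P_k$ has the required properties.

Because of the factor $W$, adding $P_k$ leaves $X_0,\dots,X_{k-1}$ unchanged. The next state is $X_k=Z_p$, where
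$$Z_l=(\tilde P+U_1+\dots+U_l)(X_{k-1},\theta),\qquad0\le l\le p.$$
These polynomials satisfy $|Z_l|_1\le1$ and $\deg Z_{l-1}\le2D_{l-1}\sqrt\nu\le D_l/\nu$. Since $W(c_{k-1},0)=1$, we also have $(Z_l-Z_{l-1})/a_l\simeq\theta_l^{D_l}$.

*Decoding.* Let $Y_l=(x-Z_{l-1}(\theta))/a_l$. As $D_l$ increases with $l$, we get $Y_l(X_k,\theta)\simeq\theta_l^{D_l}$. Moreover $\deg Y_l\le D_l/\nu$, and by (8),
$$|Y_l|_{r_{k+1}}\le2r_{k+1}^{D_l/\nu}/a_l\le2\cdot2^{D_l}\rho^{2kD_l}\le\rho^{(2k+1)D_l}.$$
Given $\alpha$, put $q_l=\lfloor\alpha_l/D_l\rfloor$ and
$$Q'_\alpha=\prod_{l=1}^p\theta_l^{\alpha_l-q_lD_l}\,Y_l^{q_l}.$$
Then $Q'_\alpha(X_k,\theta)\simeq\theta^\alpha$, $\deg Q'_\alpha\le|\alpha|$, and $|Q'_\alpha|_{r_{k+1}}\le r_{k+1}^{pD_p}\rho^{(2k+1)|\alpha|}$. Since $r_{k+1}^{pD_p}\le2^{p\nu^{2p+2}}\le2^{\nu_{k+1}}$, the induction is complete. ∎

The polynomial $P$ does not lie in $\mathcal H$, and multiplying it by a Gaussian destroys the exact identities above. A determinant argument shows that enough of the structure remains. Write $\|\cdot\|_\Theta$ for the supremum norm on $\Theta$.

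**Lemma 6 (Hard Subspace).** *Let $n_x\ge1$. For large $T$, there are state components of $f_{\rm c}$ satisfying Assumption 1 and a subspace $\mathcal W\subset\mathcal H$ of dimension $N'\asymp(\log T/\log^{(K+1)}T)^p$ such that every $h\in\mathcal W$ satisfies*
$$\|h\|_{\mathcal H}\le T^{1/8}\|h^{[K]}\|_\Theta,\qquad\|h^{[k]}\|_\Theta\le\|h\|_{\mathcal H}/T\quad(k<K). \tag{9}$$

*Proof.* First let $n_x=1$.

*Gaussian factors.* Let $\lambda\in[3/4,1]$ and $G^\lambda=\exp(-\frac\lambda2\sum_i\xi_i^2)$. In one variable, (1) and $(2j+i)!\le2^i16^j(j!)^2i!$ give
$$\|G^\lambda\xi^i\|_{\mathcal H}^2=\sum_{j\ge0}\frac{(1-\lambda)^{2j}(2j+i)!}{4^j(j!)^2}\le\frac43\,2^ii!.$$
Taking products over the coordinates and summing over monomials, we obtain
$$\|G^\lambda Q\|_{\mathcal H}\le2^{p+1}|Q|_r\qquad\text{if }r\ge\max(2,\deg Q). \tag{10}$$
By (7) and Lemma 5, $\|G^\lambda P\|_{\mathcal H}\le B/4+2^{p+1}K/\rho\le B/2$.

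Let $H=T^{\kappa/30}$, $m=\lfloor c\log T/\log^{(K+1)}T\rfloor$, and $N=\binom{m+p}p$. By (8) and Lemma 5, we can fix $c\in(0,1]$ so that $|Q_\alpha|_{r_K}\le\sqrt H$ for $|\alpha|\le m$ and large $T$. Note that $m\le r_K$ and $m\le m_K$.

*Deformation.* For complex $\lambda$, let $x_k^\lambda(\theta)$ be the orbit of $x_0$ under $G^\lambda P$. Define an $N\times N$ matrix $\mathbf A(\lambda)$ whose column $\alpha$ lists the Taylor coefficients, up to degree $m$, of
$$\theta\mapsto(G^\lambda Q_\alpha)(x_{K-1}^\lambda(\theta),\theta). \tag{11}$$
Its entries are entire in $\lambda$. By Lemma 5, $\mathbf A(0)$ is triangular with unit diagonal when the monomials are ordered by degree.

Let $|\lambda|\le2$ and $\max_l|\theta_l|\le1$. For $|x|\le s$, (7) gives $|G^\lambda P|\le e^{s^2+p}|P|_s\le1$. The orbit therefore stays in $|x|\le s$, and (11) is bounded by $e^{s^2+p}\sqrt H$. By Parseval's identity on the torus, $\|\mathbf A(\lambda)\|\le e^{s^2+p}\sqrt{NH}\le H$.

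Applying (F3) to $\det\mathbf A$, we find $\lambda\in[3/4,1]$ with
$$|\det\mathbf A(\lambda)|\ge H^{N-N/\kappa}.$$
Fix this $\lambda$, and take $G^\lambda P$ as the state map. At least $N/2$ singular values of $\mathbf A=\mathbf A(\lambda)$ are at least $H^{-2/\kappa}$, since otherwise $|\det\mathbf A|<H^{N/2-N/\kappa}$.

For $v\in\mathbb R^N$, put $h_v=\sum_\alpha v_\alpha G^\lambda Q_\alpha$. By (10), $\|h_v\|_{\mathcal H}\le H\|v\|$. On a subspace of dimension at least $N/2$, we thus have
$$\|\mathbf Av\|\ge H^{-2/\kappa}\|v\|\ge T^{-1/10}\|h_v\|_{\mathcal H}. \tag{12}$$
The vector $\mathbf Av$ consists of Taylor coefficients of $h_v^{[K]}$, so $v\mapsto h_v$ is injective on this subspace.

*Earlier time steps.* Restrict further to those $v$ for which the Taylor polynomial of $h_v^{[k]}$ of degree $m_k$ vanishes for every $k<K$. These are $o(N)$ linear conditions, since $m_k=o(m)$. The resulting functions $h_v$ form a space $\mathcal W$ of dimension between $N/4$ and $N$. Lemma 1(i) gives the second inequality in (9).

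*The last time step.* The set $\Theta$ contains a cube $[-a,a]^p$ with $0<a\le1$. The tensor Chebyshev coefficients of a polynomial $q$ on this cube are at most $2^p\|q\|_\Theta$. The rescaled Chebyshev polynomial of degree $i$ has $|\cdot|_1$-norm at most $(3/a)^i$. Hence $|q|_1\le C^{m_K}\|q\|_\Theta$ if $\deg q\le m_K$.

Apply this to the Taylor polynomial of $h_v^{[K]}$ of degree $m_K$. Since $C^{m_K}=T^{o(1)}$, (12) and Lemma 1(i) give
$$\|h_v^{[K]}\|_\Theta\ge\big(C^{-m_K}T^{-1/10}-T^{-1}\big)\|h_v\|_{\mathcal H}\ge T^{-1/9}\|h_v\|_{\mathcal H}.$$

*Higher state dimension.* Write the state as $(x,x')$ with $x$ scalar, and let the components of $f_{\rm c}$ for $x'$ be zero. Then $x'$ takes only the values $x_0'$ and $0$. Multiply the scalar state map and all $h_v$ by
$$\chi(x')=\frac{G(x')+G(x'-x_0')}{1+G(x_0')}.$$
This function equals $1$ at both values, and its RKHS norm lies in $[1,\sqrt2]$. The functions $h^{[k]}$ are unchanged and the $\mathcal H$-norms are multiplied by that norm. Thus Assumption 1 and (9) hold. ∎

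**Theorem 2 (Minimax Regret).** *Fix any problem data as in Section II-A. There are $c,C,T_0>0$ such that, for all $T\ge T_0$ and $e^{-\sqrt T}\le\delta\le1/8$,*
$$c\,\Psi\le\mathcal R(T,\delta)\le C\,\Psi,\qquad\Psi=\sqrt{T\log(1/\delta)}\,\Big(\frac{\log T}{\log^{(K+1)}T}\Big)^{n_p/2}.$$
*The lower bound holds even if the state components of $f_{\rm c}$ are known and the states are measured exactly.*

*Proof.* The upper bound is Theorem 1 with $m=m_K$.

For the lower bound, take the state map of Lemma 6, independent Gaussian noise of variance $R^2$, and the stage cost $\ell=L_\ell|B-u^{(1)}|$. By (9), the space $\{h^{[K]}|_\Theta:h\in\mathcal W\}$ has dimension $N'$. Apply (F4) to it. For $y$ in the support of $\mu$, put $g_y=\frac1{N'}\sum_i\varphi_i(y)\varphi_i$. Then
$$\|g_y\|_\Theta=g_y(y)=1,\qquad\int g_y(\theta)^2\,d\mu(y)\le1/N'\quad(\theta\in\Theta).$$
Let $h_y\in\mathcal W$ satisfy $h_y^{[K]}=g_y$ on $\Theta$. By (9), $\|h_y\|_{\mathcal H}\le T^{1/8}$, and $\|h_y^{[k]}\|_\Theta\le T^{-7/8}$ for $k<K$.

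Set $\epsilon^2=R^2N'\log(1/\delta)/(8T)$. In instance $y$, the first input component of $f_{\rm c}$ is $\epsilon h_y$ and the other input components vanish. This is admissible for large $T$, because $\epsilon T^{1/8}\le R\sqrt{N'}\,T^{-1/8}\le B$. In the null instance, all input components vanish. All instances share the same state trajectories.

Fix an algorithm, and write $\mathbb P_y$ and $\mathbb P_\varnothing$ for the laws of its history. Averaging over $\mu$, we find $y$ with $\mathbb E_\varnothing\sum_tg_y(\theta_t)^2\le T/N'$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_tg_y(\theta_t)^2\le T/4\Big\}$$
has $\mathbb P_\varnothing(\mathcal E)\ge1-4/N'\ge1/2$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_y)\le\frac{\epsilon^2}{2R^2}\Big(\frac T{N'}+KT^{-3/4}\Big)\le\frac18\log\frac1\delta.$$
By data processing, this divergence is at least $\frac12\log(1/\mathbb P_y(\mathcal E))-\log2$. Hence $\mathbb P_y(\mathcal E)\ge\delta^{1/4}/4>\delta$.

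In instance $y$ we have $|u_k^{(1)}|\le B$, so $J=L_\ell(KB-\epsilon\sum_kh_y^{[k]})$. On $\mathcal E$, Cauchy–Schwarz gives $\sum_tg_y(\theta_t)\le T/2$. Comparing with the parameter $y$,
$$R_T\ge L_\ell\,\epsilon\,\big(T/2-2KT^{1/8}\big)\ge L_\ell\,\epsilon T/4\ge c\Psi.\qquad∎$$

The threshold $T_0$ grows like a tower of exponentials in $K$, so the iterated logarithm is a purely asymptotic effect. The improvement in the exponent of $\log T$ does not rely on that threshold. With $m=\bar m$, Theorem 1 holds for every $T\ge2$, and its leading term is of order
$$L_\ell K\sqrt M\,(R+B)\sqrt{T\log(2/\delta)}\,\big(\Lambda\log(\Lambda T)\big)^{n_p/2}.$$
Like the constant $C_{\rm L}$ in [1], $\Lambda$ can grow exponentially with $K$. We do not claim an improved dependence on the episode length.

## IV. Extension to Process Noise

The plant model of [1] includes Gaussian process noise, although the cost in its regret theorem is defined by the noise-free iterates. Theorem 1 also applies to the expected cost of a noisy plant.

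**Corollary 1 (Regret under Process Noise).** *Let $f_{\rm c}=(f^x,f^u)$ satisfy Assumption 1, and let*
$$x_{k+1}=f^x(x_k,\theta)+w_k,\qquad u_k=f^u(x_k,\theta),$$
*where the $w_k$ are independent centered Gaussians with known covariance $\Sigma_w\succ0$. Let $\ell(x,u)=\ell_x(x)+u^\top R_{\rm cl}u$ with $\ell_x$ Lipschitz. Suppose the realized cost is observed, and let $J$ be its expectation. For large $T$ and $\delta\in(0,1)$, there is an algorithm such that, with probability at least $1-\delta$,*
$$R_T\le C\sqrt{T\log(2/\delta)}\,\Big(\frac{\log T}{\log\log\log T}\Big)^{n_p/2}.$$
*Here the constants may also depend on $\Sigma_w$ and $\ell$.*

*Proof.* The realized cost is at most $C(1+\sum_k\|w_k\|)$ in absolute value. Hence $J$ is bounded and the centered cost is sub-Gaussian, uniformly in $\theta$ and $f_{\rm c}$. With $\varphi$ the density of $w_k$,
$$J(\theta)=\int\Big(\sum_{k=0}^{K-1}\ell\big(x_{k+1},f^u(x_k,\theta)\big)\Big)\prod_{k=0}^{K-1}\varphi\big(x_{k+1}-f^x(x_k,\theta)\big)\,dx_1\cdots dx_K.$$
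The integrand is entire in $\theta$. For real $x_k$ and complex $\theta$ with $\|\theta\|\le r$, (2) gives $\|f_{\rm c}(x_k,\theta)\|\le a:=\sqrt MBe^{r^2}$. The integrand is then bounded in modulus by $C\exp(Ca^2-c\sum_{k\ge1}\|x_k\|^2)$.

It follows that $J$ is entire, with $|J(\theta)|\le\exp^{(2)}(Cr^2)$ for $\|\theta\|\le r$ and $r\ge1$. The Cauchy estimate in Lemma 1(i) gives a polynomial of degree $m_2$ within $1/T$ of $J$ on $\Theta$. Apply Theorem 1 with $F=J$, $D=1$, $\Phi$ the identity, and suitable constants in place of $B$ and $R$. ∎

## V. Conclusions

We determined the minimax regret of closed-loop parameter learning with the squared exponential kernel, up to factors independent of $T$ and $\delta$. The number of controller parameters fixes the power of $\log T$, the episode length fixes the depth of an iterated logarithm, and the state dimension affects only constants.

The lower bound concerns the full RKHS class, and smaller classes, such as loops generated by a particular predictive controller, may be easier. Our algorithm works on a fine grid and has not been tested in simulation. The optimal dependence on $K$, and the exact rates under process noise or changing tasks, are not settled here.

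## References

[1] S. Hirt, L. Theiner, M. Pfefferkorn, R. Findeisen, "A hierarchical surrogate model for efficient multi-task parameter learning in closed-loop control," arXiv, August 2025.

[2] W. Xu, Y. Jiang, B. Svetozarevic, C. N. Jones, "Bayesian optimization of expensive nested grey-box functions," arXiv:2306.05150.

[3] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun, "Information theoretic regret bounds for online nonlinear control," arXiv:2006.12466.

[4] Z. Li, J. Scarlett, "Regret bounds for noise-free cascaded kernelized bandits," arXiv:2211.05430.

[5] H. Flynn, J. Watson, I. Posner, J. Peters, "Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces," arXiv:2603.08287.

[6] H. Hu, D. Simchi-Levi, "Minimax regret for Sobolev kernel-based reinforcement learning," arXiv:2610.34045.

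[7] R. Camilleri, J. Katz-Samuels, K. Jamieson, "High-dimensional experimental design and kernel bandits," *ICML*, 2021.

[8] C. Ma, J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082.

[9] S. Iwazaki, "Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere," arXiv:2602.17940.

[10] D. Janz, A. Akhavan, A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450.

[11] T. Lattimore, C. Szepesvári, G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[12] P. Auer, R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.*, vol. 61, 2010.

[13] E. Even-Dar, S. Mannor, Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, vol. 7, 2006.

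[14] M. Gromov, "On the entropy of holomorphic maps," *Enseign. Math.*, vol. 49, 2003.

[15] C. Dupont, "Bernoulli coding map and almost sure invariance principle for endomorphisms of $\mathbb P^k$," arXiv:0712.0521.

[16] Y. Zhang, J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116.

[17] I. Steinwart, D. Hush, C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] J. Kiefer, J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.
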